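\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\cl}{cl}
\newcommand{\kmv}{\textsf{KMV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Cheapest $k$ Keys: Compression Limits Beyond $k$-Minimum Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-Minimum Values (\kmv) sketch retains the least $k$ of $n$ hash keys drawn from a space of size $s$, and its entropy is about $k[\ln(s/n)+1]$ nats. We ask whether some other $k$ of the keys would be cheaper to keep. For $k\ll n\ll s$ and known $n$, we show that the optimal space is $k[\ln(s/n)+c+o(1)]$, where $c$ depends on how the sketch is built. For mergeable sketches $c=1$, so \kmv{} is optimal. With two passes over the data, $c=0$. With one pass, $c$ is Euler's constant $\gamma=0.5772\ldots$, and the lower bound holds for arbitrary randomized algorithms with any constant success probability.

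We also determine the exact tradeoff between the working memory of a one-pass sketch and the size of its stored result. Finally, we give a uniform reservoir sampler that uses less memory than the entropy of \kmv.
\end{abstract}

\section{Introduction}

Analytics systems keep large archives of sketches, so each bit per stored key has a cost. A \kmv{} sketch \cite{bjkst,ck} hashes the items of a data set and keeps the $k$ least keys. Dickens, Bax, and Saydakov \cite{dbs} estimated its entropy as
\[
H_{\kmv}\approx k[\ln s-\ln(n+1)+1],
\]
where $n$ is the number of distinct items and $s$ is the number of possible keys. They also gave a fast encoder that comes within about five percent of this value.

That entropy limits how well we can encode the keys once we have decided to keep the least ones. It does not say whether the decision was a good one. Hash values are arbitrary labels, and any rule that selects $k$ keys from the set of $n$ produces a uniform sample of the items. So we can ask: \emph{which $k$ of the $n$ keys are the cheapest to keep?}

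Every rule must pay about $\ln(s/n)$ nats per key, since a given key is present with probability $n/s$. The question concerns the remaining $+1$. For \kmv{} that nat pays for negative information: the sketch reveals that every other key below its threshold is absent. We determine how much of this cost can be avoided.

\textbf{Related Work.}
Adaptive sampling \cite{flajolet}, \kmv{}, and the usual Theta sketches \cite{theta} keep the keys that lie in a shrinking interval. Our one-pass algorithm replaces the interval by a set chosen to fit the data. For cardinality estimation, Pettie and Wang \cite{pw} study the entropy of mergeable sketches, and Pettie, Wang, and Yin \cite{pwy} obtain savings without mergeability. Those sketches need not retain any key. The lower bounds of Kapralov et al.\ \cite{knp} for recovering $k$ elements concern streams with deletions and hold up to constant factors.

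The closest analogy is with approximate membership filters. There, one extra nat per key is necessary when deletions are supported \cite{klz}, and it can be avoided when there are only insertions and the error rate tends to zero \cite{kw}. In our problem, the cost with only insertions lies strictly between these extremes.

Several of our tools are known. Choosing a subset from a shared random list is the standard construction for Tur\'an systems \cite{sidorenko} and for communicating samples \cite{hjmr}. Clarkson \cite{clarkson} and G\"artner and Welzl \cite{gw} showed that, in regular nondegenerate optimization problems, the number of constraints violated by a sample's solution has a distribution independent of the problem. Theorem~\ref{thm:exact} is an entropy counterpart of this fact. The double counting behind their sampling lemma, which is applied to mergeable sketches in \cite{cnsss}, is one step in Theorem~\ref{thm:buffer}. That proof also uses Russo's formula \cite{russo} and differentiates a moment along a path, as in Gross's treatment of hypercontractivity \cite{gross}. Counting the elements that a memory state certifies is common in streaming lower bounds; see \cite{hmy} for a recent example.

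\textbf{Contributions.}
Table~\ref{tab:summary} lists the results. The main one is the one-pass constant $\gamma$, with matching upper and lower bounds. We know of no earlier one-pass method that retains $k$ keys in less space than the entropy of \kmv{}, and of no earlier lower bound that gives a positive excess for general algorithms. The results are information-theoretic. Our algorithms use exponentially long lists, and we make no claim about running time.

\begin{table}[ht]
\caption{Optimal space per key in excess of $\ln(s/n)$. All rows but the last have matching upper and lower bounds.}
\label{tab:summary}
\centering
\begin{tabular}{@{}lccc@{}}\toprule
Model & Nats & Bits & Theorems\\ \midrule
Mergeable & $1$ & $1.443$ & \ref{thm:exact}, \ref{thm:merge}\\
\textbf{One pass} & $\boldsymbol{\gamma}$ & $\mathbf{0.833}$ & \ref{thm:upper}, \ref{thm:lower}\\
One pass, room for $2k$ keys & $0.159$ & $0.229$ & \ref{thm:upper}, \ref{thm:lower}\\
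Two or more passes & $0$ & $0$ & \ref{thm:two}\\ \midrule
Uniform reservoir sample & $<0.972$ & $<1.403$ & \ref{thm:uniform}\\ \bottomrule
\end{tabular}
\end{table}

\textbf{Paper Outline.}
\textbf{Section~\ref{sec:notation}} defines the problem. \textbf{Section~\ref{sec:alg}} gives the one-pass algorithm. \textbf{Section~\ref{sec:merge}} settles the two-pass and mergeable cases. \textbf{Section~\ref{sec:buffer}} proves an inequality for algorithms that hold a bounded number of keys, and \textbf{Section~\ref{sec:lower}} extends it to arbitrary memory contents. \textbf{Section~\ref{sec:uniform}} treats uniform samples, and \textbf{Section~\ref{sec:discussion}} lists open problems. The \textbf{Appendix} contains the deferred proofs.

\section{Sketches, Assumptions, and Notation}\label{sec:notation}

The key space is $U=\{1,\dots,s\}$. As in \cite{dbs}, the hash function is random and has no collisions, so we model it as a uniformly random injection into $U$. A data stream is fixed independently of the hash function and may repeat items. The sketch sees only the keys. Each new key is therefore uniform among the keys not yet seen.

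Unless stated otherwise, limits are taken with
\[
k\to\infty,\quad n/k\to\infty,\quad s/n\to\infty,\quad \ln s=o(k).
\]
The last condition says that the number of bits in a key is small compared with $k$. We write $L=\ln(s/n)$, so $L\to\infty$. \emph{With high probability} means with probability $1-o(1)$.

A sketch knows $k$, $n$, and $s$, and it outputs a $k$-subset of $U$. It \emph{succeeds} if all $k$ keys occurred in the stream. It is \emph{$\delta$-correct} if it succeeds with probability at least $\delta$ on every stream that has at least $n$ distinct items. Our upper bounds have $\delta=1-o(1)$. Our lower bounds hold for every constant $\delta>0$, even if the sketch has free access to a random seed independent of the hash function.

We use two measures of space, both in nats and both maximized over the seed. The \emph{memory} is the logarithm of the number of states the sketch can be in between items. The \emph{size} is the logarithm of the number of possible outputs, which is the space needed to store the result. Size is at most memory.

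A \emph{one-pass} sketch computes its next state from its current state and the arriving key. In the lower bound, it may also use the position in the stream for free. A sketch is \emph{mergeable} if its state is a function $\phi(A)$ of the set $A$ of keys seen, and $\phi(A\cup B)$ is determined by $\phi(A)$ and $\phi(B)$.

A set of $N\ge K$ keys has at most $(eN/K)^K$ subsets with at most $K$ elements. Let
\[
D(\eta\|a)=\eta\ln\frac{\eta}{a}+(1-\eta)\ln\frac{1-\eta}{1-a}.
\]
Our algorithms use two kinds of lists.

\begin{lem}\label{lem:cover}
Let $W$ be a set of $N\le s$ elements, and let $K=\Theta(k)$ with $K\le N$.

(a) For $k'\le K$, there is a list of at most $e^{o(k)}\binom{N}{k'}/\binom{K}{k'}$ subsets of $W$, each of size $k'$, such that every $K$-subset of $W$ contains one of them.

(b) Fix $0<\eta\le a<1$. If $N/K\to\infty$ and $N'=(1-a+o(1))N$, there is a list of at most $e^{KD(\eta\|a)+o(k)}$ subsets of $W$, each of size $N'$, such that every $K$-subset of $W$ has at least $(1-\eta)K$ elements in one of them.
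\end{lem}

(The proof is in the Appendix.)

\section{Compression by Shrinking Windows}\label{sec:alg}

We begin with the formula that the algorithm attains and that Section~\ref{sec:lower} proves optimal. Let $y(t)=\ln\frac{1}{1-t}$. For $\beta\ge1$, put $y_\beta(t)=\beta\,y(t/\beta)$ and
\begin{equation}
c(\beta)=-(\beta-1)\ln\frac{\beta}{\beta-1}-\int_0^1\ln y_\beta(t)\dd t,
\tag{$\dagger$}\label{eq:c}
\end{equation}
where the first term is zero at $\beta=1$. Since $t\le y_\beta(t)\le y(t)$, dominated convergence shows that $c$ is continuous on $[1,\infty)$ and tends to $0$ at infinity. Also,
\[
c(1)=-\int_0^\infty e^{-y}\ln y\dd y=\gamma,
\]
and numerically $c(2)\approx0.159$.

\begin{thm}\label{thm:upper}
There is a $(1-o(1))$-correct one-pass sketch with memory $k[L+\gamma+o(1)]$. For each fixed $\beta>1$, there is one with memory $(\beta+o(1))kL$ and size $k[L+c(\beta)+o(1)]$.
\end{thm}

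The second statement covers implementations that hold about $\beta k$ keys while reading and trim to $k$ before storage.

The idea is as follows. A threshold sketch holds all keys seen in a \emph{window} of the key space. When it is full, it discards a fraction $a$ of the window, and about the same fraction of its keys. By searching a list of subwindows, it can find one that loses only a fraction $\eta<a$ of its keys. The retained keys then lie more densely in the window and are cheaper to encode. This saving is linear in $a-\eta$, while the cost $D(\eta\|a)$ of naming the subwindow is quadratic.

\subsection{The Procedure}

\textbf{Setup.}
Fix $T\in(0,1)$ and $\eps>0$. Let $K=\Theta(k)$ be the buffer capacity, and let $n'\le n$ with $n'=\Theta(n)$. Take a fixed grid $0<t_0<\dots<t_J=T$ with spacing $\Delta$. Write $y_j=y(t_j)$ and
\[
N_j=\left\lceil\frac{(1+\eps)TKs}{n'y_j}\right\rceil,\quad
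\eta_j=\frac{\Delta}{y_j},\quad a_j=1-\frac{y_{j-1}}{y_j}.
\]
Since $y'\ge1$, we have $\eta_j\le a_j$. Let $W_0$ consist of the least $N_0$ keys of $U$.

\textbf{Phases.}
In phase $j=0,\dots,J$, add each arriving key that lies in $W_j$ to the buffer, until the buffer holds $K$ keys.

Between phases $j-1$ and $j$, apply Lemma~\ref{lem:cover}(b) to $W_{j-1}$ with parameters $\eta_j$, $a_j$, and $N_j$. Let $W_j$ be the first listed set that contains at least $(1-\eta_j)K$ buffered keys. Record its index and delete the buffered keys outside it.

The windows are nested, and the buffer always consists of all keys seen in the current window. So repeated items have no effect.

\begin{lem}\label{lem:windows}
Let $I(T)=T\ln y(T)-T-\int_0^T\ln y(t)\dd t$. Then $I(T)\ge0$, and the grid can be chosen so that:
\begin{enumerate}
\item[(i)] with high probability, phase $J$ ends within the first $n'$ distinct keys;
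\item[(ii)] there are at most $e^{K(I(T)+\eps)}$ possible index sequences;
\item[(iii)] the memory used is at most $KL+O(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $t_0$ so small that $y_0-t_0<\eps T$.

(i) The expected number of the first $n$ distinct keys that lie in $W_0$ is $O(k)=o(N_J)$. By Markov's inequality, the actual number is $o(N_J)$ with high probability. As long as this bound has not been exceeded, each new key satisfies
\begin{equation}\label{eq:hit}
\Pr[\text{key lies in }W_j\mid\text{past}]\ge(1-o(1))N_j/s
\end{equation}
during phase $j$. Phase $0$ needs $K$ such hits, and phase $j\ge1$ needs at most $\eta_jK$. The number of new keys read in a phase is thus dominated by a sum of $\Theta(k)$ independent geometric variables. By Chebyshev's inequality, with high probability the total is at most $1+o(1)$ times
\[
\frac{Ks}{N_0}+\sum_{j=1}^J\frac{\eta_jKs}{N_j}\le n'\,\frac{y_0+T-t_0}{(1+\eps)T}.
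\]
The last fraction is a constant less than one.

(ii) Keep $t_0$ fixed and let $\Delta\to0$. Then $a_j=\Delta y'(t_j)/y_j+O(\Delta^2)$, so
\begin{align*}
D(\eta_j\|a_j)&=\eta_j\ln(\eta_j/a_j)+a_j-\eta_j+O(\Delta^2)\\
&=\Delta\,\frac{y'(t_j)-1-\ln y'(t_j)}{y_j}+O(\Delta^2).
\end{align*}
The function $(y'-1-\ln y')/y$ is nonnegative. It equals $t(\ln y)'-1$, because $\ln y'=y$ and $y'-1=ty'$. Integration by parts shows that its integral over $[0,T]$ is $I(T)$. Hence $\sum_jD(\eta_j\|a_j)\le I(T)+\eps/2$ for small enough $\Delta$, and Lemma~\ref{lem:cover}(b) gives the claim.

(iii) A state consists of the phase, the indices, and a set of at most $K$ keys from $W_0$. The last part takes at most $K\ln(eN_0/K)=KL+O(k)$ nats.
\end{proof}

\subsection{Space Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the stream ends before the algorithm finishes, it outputs a fixed set.

\textbf{Case $\beta>1$.}
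Take $T=1/\beta$, $K=\lfloor\beta k\rfloor$, and $n'=n$. After phase $J$, use Lemma~\ref{lem:cover}(a) in $W_J$ to choose $k$ buffered keys, and ignore the rest of the stream. The memory is $(\beta+o(1))kL$. The size is at most
\[
K(I(T)+\eps)+\ln\binom{N_J}{k}-\ln\binom{K}{k}+o(k).
\]
We have
\begin{align*}
\beta I(T)&=\ln y(T)-1+\ln\beta-\int_0^1\ln y_\beta(t)\dd t,\\
\tfrac1k\ln\tbinom{N_J}{k}&\le L+1-\ln y(T)+\eps+o(1),\\
\tfrac1k\ln\tbinom{K}{k}&=\ln\beta+(\beta-1)\ln\tfrac{\beta}{\beta-1}+o(1).
\end{align*}
So the size is at most $k[L+c(\beta)+O(\eps)]$. Let $\eps$ tend to zero sufficiently slowly.

\textbf{Case $\beta=1$.}
Fix $T<1$ and $\eps<T/(2y(T))$. Take $K=\lfloor(1-\eps^2)k\rfloor$ and $n'=\lfloor(1-\eps)n\rfloor$. After phase $J$, continue to add keys of $W_J$ until the buffer holds $k$ keys, and then stop.

This last step needs at most $\eps^2k+1$ hits. With high probability at least $\eps n$ of the first $n$ distinct keys remain, and \eqref{eq:hit} still applies. Since $N_J/s\ge2\eps k/n$ for large $k$, they supply enough hits with high probability.

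Through phase $J$, the memory is $(1-\eps^2)kL+O(k)$, which is at most $kL$ because $L\to\infty$. Afterward, it is at most $k(I(T)+\eps)+k\ln(eN_J/k)$. This is $kL$ plus $k$ times
\[
1-T+\ln T-(1-T)\ln y(T)-\int_0^T\ln y(t)\dd t+O(\eps).
\]
As $T\to1$ and $\eps\to0$, this tends to $c(1)=\gamma$. Again we take the limits sufficiently slowly.
\end{proof}

\section{Mergeable Sketches -- Entropy Bound}\label{sec:merge}

\subsection{Warm-up}

A fixed $k$-set is contained in a random $n$-set with probability at most $(n/s)^k$. By the union bound, every $\delta$-correct sketch, however it is computed, has size at least $kL+\ln\delta$. A second pass is enough to attain this.

\begin{thm}\label{thm:two}
There is a $(1-o(1))$-correct two-pass sketch with memory $k[L+o(1)]$.
\end{thm}

(The proof is in the Appendix.)

\subsection{Optimality of \kmv}

For a mergeable sketch $\phi$, let
\[
\cl(A)=\{x\in U:\phi(A\cup\{x\})=\phi(A)\}.
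\]
This set contains $A$ and is determined by $\phi(A)$. Mergeability gives two more facts. First, if $A\subseteq A'\subseteq\cl(A)$, then $\phi(A')=\phi(A)$, as we see by adding one key at a time. Second, if $A\subseteq C$, then $\cl(A)\subseteq\cl(C)$, as we see by merging with $\phi(C)$. We write $Y(\sigma)$ for the output in state $\sigma$.

For sketches that never fail, the comparison with \kmv{} is exact and needs no limit.

\begin{thm}\label{thm:exact}
Let $1\le k\le n\le s$. Suppose that $\phi$ is mergeable and that $Y(\phi(C))\subseteq C$ whenever $|C|\ge n$. Let $A$ be a uniformly random $n$-subset of $U$. Then some function of $\phi(A)$ has the same distribution as the $k$ least keys of $A$. In particular, the entropy of $\phi(A)$ is at least that of the \kmv{} sketch.
\end{thm}

\begin{proof}
Start with $C=U$ and no marked keys. While fewer than $k$ keys are marked, probe the least unmarked key $x$ of $Y(\phi(C))$. If $x\in A$, mark it. Otherwise, delete it from $C$. Throughout, $A\subseteq C$, and no key is probed twice.

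The probes are chosen from the earlier answers. So after $j$ probes and $i$ marks, the next answer is positive with probability $(n-i)/(s-j)$. The same is true when we probe $1,2,3,\dots$ in order. Hence the positions of the $k$ positive answers are distributed as the $k$ least keys of $A$.

It remains to recover the answers from $\phi(A)$. If the probed key $x$ is in $A$, then $x\in\cl(A)$. If not, then $C'=C\setminus\{x\}$ contains $A$, so $Y(\phi(C'))\subseteq C'$. Since $x\in Y(\phi(C))$, we get $\phi(C')\ne\phi(C)$. Thus $x\notin\cl(C')$, and so $x\notin\cl(A)$. Every answer can therefore be read from $\cl(A)$.
\end{proof}

The sets $C$ in this proof depend on $\phi$, so a sketch that is allowed to fail might fail on all of them. The next theorem covers such sketches.

\begin{thm}\label{thm:merge}
For every constant $\delta\in(0,1)$, the least memory of a $\delta$-correct mergeable sketch is $k[L+1+o(1)]$.
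\end{thm}

\begin{proof}
For the upper bound, run \kmv{} on the keys that are at most $(1+\eps)ks/n$. With high probability at least $k$ of them occur, and the memory is at most $k[L+1+\eps]$.

For the lower bound, fix $\eps\in(0,1)$. Let $\mu_p$ include each key independently with probability $p=e^\eps n/s$. With high probability the resulting set has at least $n$ keys, and it is uniform given its size. So we can fix a seed for which the sketch succeeds under $\mu_p$ with probability at least $\delta-o(1)$.

For a state $\sigma$, let $C_\sigma$ be the common value of $\cl(A)$ over the sets with $\phi(A)=\sigma$. Put $d_\sigma=s-|C_\sigma|$ and
\[
\mathcal A_\sigma=\{A:\phi(A)=\sigma,\ Y(\sigma)\subseteq A\}.
\]
Every member of $\mathcal A_\sigma$ lies between $Y(\sigma)$ and $C_\sigma$, and $\mathcal A_\sigma$ is closed under adding keys of $C_\sigma$. Therefore
\[
\mu_p(\mathcal A_\sigma)=p^k(1-p)^{d_\sigma}g_\sigma(p),
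\]
where $g_\sigma\le1$ is nondecreasing in $p$.

Let $p'=e^\eps p$ and $d=(1-\eps)k/p$. If $d_\sigma\le d$, then
\[
\mu_p(\mathcal A_\sigma)\le e^{-\eps k}\Big(\frac{1-p}{1-p'}\Big)^{d}\mu_{p'}(\mathcal A_\sigma).
\]
The factor in front is $\exp(k[(1-\eps)e^\eps-1+o(1)])$, which tends to zero. The families $\mathcal A_\sigma$ are disjoint, so these states contribute $o(1)$ to the success probability in total.

Every other state contributes at most $p^ke^{-(1-\eps)k}$. Hence the memory is at least $k[L+1-2\eps]-O(1)$.
\end{proof}

\section{Selection with a Bounded Buffer}\label{sec:buffer}

We now turn to the one-pass lower bound. In this section we limit only the number of keys that an algorithm holds.

Suppose that each key of $U$ arrives according to an independent Poisson process of rate $\nu$ on $[0,1]$. A \emph{$K$-buffer} is a set $B_t$ that starts empty and changes only at arrivals. When $x$ arrives, the buffer $B$ is replaced by a subset of $B\cup\{x\}$ with at most $K$ elements. The choice may depend on the entire history so far.

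Let $c_\alpha(\beta)$ be expression \eqref{eq:c} with $\alpha+y_\beta$ in place of $y_\beta$. Then $c_\alpha(\beta)\to c(\beta)$ as $\alpha\downarrow0$. The following inequality involves no limit.

\begin{thm}\label{thm:buffer}
Let $\beta>1$, $\alpha>0$, $q\ge2$, and $k\le K\le\beta k$. Let $\mathcal F$ be a family of $k$-subsets of $U$. If a $K$-buffer contains a member of $\mathcal F$ at time $1$ with probability $P$, then
\[
P^q\le|\mathcal F|\,\nu^k\exp\left(-k\,c_\alpha(\beta)+\frac{2\beta^2k}{q\alpha(\beta-1)}\right).
\]
\end{thm}

The factor $|\mathcal F|\nu^k$ is the union bound of the warm-up. To improve on it, we imagine that the algorithm may restart at time $t$ with any $K$ keys from a random pool. We then ask how dense the pool must be to make up for the arrivals it has missed. At most $K$ keys of a pool can be essential to its value, and this lets a sparse pool suffice.

\begin{proof}
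We may assume that $\mathcal F$ is nonempty. We write $X+x$ for $X\cup\{x\}$.

\textbf{Value function.}
For $|B|\le K$, let $v_1(B)$ be $1$ if $B$ contains a member of $\mathcal F$ and $0$ otherwise. For $t<1$, define $v_t$ by
\begin{equation}\label{eq:ode}
-\partial_tv_t(B)=\nu\sum_{x\in U}\big[V_t(B+x)-v_t(B)\big],
\end{equation}
where
\[
V_t(X)=\max\{v_t(B):B\subseteq X,\ |B|\le K\}.
\]
This is a finite system with a Lipschitz right side, so it has a unique $C^1$ solution. The right side is nonnegative, so $v_t\ge0$.

An arrival of $x$ raises $v_t(B_t)$ by at most the corresponding bracket in \eqref{eq:ode}. Hence $v_t(B_t)$ is a supermartingale, and $P\le v_0(\emptyset)$.

The function $V_t(X)$ is nondecreasing in $X$ and Lipschitz in $t$. Where it is differentiable in $t$, its derivative equals that of $v_t(B)$ for any maximizing $B$. Since $B+x\subseteq X+x$, for almost every $t$ we have
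\begin{equation}\label{eq:V}
-\partial_tV_t(X)\le\nu\sum_x\big[V_t(X+x)-V_t(X)\big].
\end{equation}

\textbf{The random pool.}
Let $\lambda$ be a positive $C^1$ function on $[0,1]$, to be chosen later. At time $t$, let $X$ contain each key independently with probability $p=1-e^{-\nu\lambda(t)}$. Put
\[
f_t=V_t^{\,q},\qquad Z(t)=\mean f_t(X).
\]
Then $Z$ is positive and Lipschitz. Monotonicity of $V_0$ and the union bound give
\begin{equation}\label{eq:ends}
P^q\le Z(0),\qquad Z(1)\le|\mathcal F|\,(\nu\lambda(1))^k.
\end{equation}

Call $x$ \emph{useful} for $X$ if $f_t(X+x)>f_t(X)$. Write $\sum^*$ for a sum over the useful keys, and for these keys put $z=f_t(X)/f_t(X+x)\in[0,1)$. By \eqref{eq:V},
\[
-\partial_tf_t(X)\le\nu\sum\nolimits^*f_t(X+x)\,q\,(z^{1-1/q}-z).
\]
Russo's formula states that, for a fixed function $g$,
\[
\frac{\mathrm d}{\mathrm dp}\mean g(X)=\frac{1}{1-p}\mean\sum_x[g(X+x)-g(X)].
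\]
Since $p'=\nu\lambda'(1-p)$, for almost every $t$ we obtain
\begin{equation}\label{eq:Z}
-Z'\le\nu\mean\sum\nolimits^*f_t(X+x)\,\Psi(z),
\end{equation}
where $\Psi(z)=q(z^{1-1/q}-z)-\lambda'(1-z)$.

For $z=e^{-r}$ and $q\ge2$,
\[
q(z^{1-1/q}-z)\le re^{-r}+\frac{r^2e^{-r/2}}{2q}\le-z\ln z+\frac2q.
\]
The case $z=0$ follows by continuity. Also, $-z\ln z+\lambda'z\le e^{\lambda'-1}$ for all $z\ge0$. Therefore
\begin{equation}\label{eq:psi}
\Psi(z)\le e^{\lambda'-1}-\lambda'+2/q,
\end{equation}
and the right side is positive.

\textbf{Counting useful keys.}
If deleting $x$ from $X$ decreases $f_t$, then $x$ belongs to every buffer that attains $V_t(X)$. So each $X$ has at most $K$ such keys. Changing variables from $X$ to $X+x$ gives
\begin{equation}\label{eq:pivotal}
\mean\sum\nolimits^*f_t(X+x)\le\frac{1-p}{p}\,KZ\le\frac{KZ}{\nu\lambda}.
\end{equation}
Together, \eqref{eq:Z}, \eqref{eq:psi}, and \eqref{eq:pivotal} yield
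\begin{equation}\label{eq:diff}
-(\ln Z)'\le\beta k\,\frac{e^{\lambda'-1}-\lambda'+2/q}{\lambda}.
\end{equation}

\textbf{Choosing the density.}
Let $u=1-t/\beta$ and $w=\alpha+y_\beta(t)$, and take $\lambda=uw$. Then $uw'=1$ and $\lambda'=1-w/\beta$, so $e^{\lambda'-1}=e^{-\alpha/\beta}u\le u$. It follows that $e^{\lambda'-1}/\lambda\le1/w=u(\ln w)'$, and hence
\[
\beta\,\frac{e^{\lambda'-1}-\lambda'}{\lambda}\le-t(\ln w)'-\beta(\ln u)'.
\]
The integral of the right side over $[0,1]$ is
\[
-\ln w(1)+\int_0^1\ln w\dd t-\beta\ln u(1)=-\ln\lambda(1)-c_\alpha(\beta).
\]
Finally, $\lambda\ge\alpha(\beta-1)/\beta$, so the term $2/q$ in \eqref{eq:diff} contributes at most $2\beta^2k/(q\alpha(\beta-1))$. Integrate \eqref{eq:diff} and apply \eqref{eq:ends}. The factors $\lambda(1)^k$ cancel, which proves the theorem.
\end{proof}

\section{Memory for One-Pass Sketches}\label{sec:lower}

A general sketch need not hold a list of keys. It might store parts of keys or combinations of them. We show that a buffer can be extracted from it anyway.

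\begin{thm}\label{thm:lower}
Fix $\beta\ge1$ and $\delta>0$. Every $\delta$-correct one-pass sketch with memory at most $(\beta+o(1))kL$ has size at least $k[L+c(\beta)-o(1)]$. In particular, every $\delta$-correct one-pass sketch has memory at least $k[L+\gamma-o(1)]$.
\end{thm}

\begin{proof}
The second statement follows from the first. If the memory is at most $k(L+1)$, we may take $\beta=1$, and size is at most memory.

Fix $\beta'>\beta$ and $\eps>0$. Put $K=\lfloor\beta'k\rfloor$, $m=\lceil e^\eps n\rceil$, and $\theta=\delta/5$. Give the sketch independent uniform keys $x_1,\dots,x_m$. Conditioned on its pattern of repeats, this sequence is the hashed image of a fixed stream. The expected number of repeats is at most $m^2/s=o(n)$, so with high probability there are at least $n$ distinct keys. We can therefore fix a seed with success probability at least $4\theta$.

Let $\mathcal F$ be the family of outputs, $Y$ the actual output, and $M_i$ the state after $i$ keys. Let $A_i=\{x_1,\dots,x_i\}$. For each state $\sigma$ with $\Pr[M_i=\sigma]>0$, define its set of \emph{likely} keys by
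\[
\Gamma_i(\sigma)=\{x:\Pr[x\in A_i\mid M_i=\sigma]\ge\theta\}.
\]
Set $B_0=\emptyset$ and
\[
B_i=(B_{i-1}\cup\{x_i\})\cap\Gamma_i(M_i).
\]

\textbf{The output stays in the buffer.}
Let $\mathcal G_i$ be the $\sigma$-field generated by $M_i,x_{i+1},\dots,x_m$. These fields decrease with $i$, and each of them determines $Y$. Let $R_i=\Pr[\text{success}\mid\mathcal G_i]$.

Let $E_i$ be the event that $i$ is the last index with $R_i<\theta$. It belongs to $\mathcal G_i$, so $\Pr[\text{success}\cap E_i]\le\theta\Pr[E_i]$. The events $E_i$ are disjoint. Hence, with probability at least $3\theta$, the sketch succeeds and $R_i\ge\theta$ for all $i$.

On this event, take $x\in Y$ and let $j$ be the position of its last occurrence. For $i\ge j$, fix the observed values of $M_i,x_{i+1},\dots,x_m$. Given these values, success requires $x\in A_i$. The later keys are independent of $(A_i,M_i)$, so
\[
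\theta\le R_i\le\Pr[x\in A_i\mid M_i].
\]
Thus $x\in\Gamma_i(M_i)$ for all $i\ge j$. So $x$ enters the buffer at step $j$ and never leaves, and $Y\subseteq B_m$.

\textbf{The buffer stays small.}
Any $K$ given keys all lie in $A_i$ with probability at most $(m/s)^K$. Let $\ell=\lceil2K/\theta\rceil$. We claim that, for all $i$ and $\sigma$,
\begin{equation}\label{eq:small}
\Pr[M_i=\sigma,\ |B_i|\ge K]\le\frac2\theta\,2^\ell\Big(\frac ms\Big)^K.
\end{equation}
If $|\Gamma_i(\sigma)|\le\ell$, this is a union bound, since $B_i\subseteq A_i\cap\Gamma_i(M_i)$.

Otherwise, fix a set $\Gamma\subseteq\Gamma_i(\sigma)$ of $\ell$ keys. Given $M_i=\sigma$, the mean of $|\Gamma\cap A_i|$ is at least $\theta\ell$. Since $K\le\theta\ell/2$, the conditional probability that $|\Gamma\cap A_i|\ge K$ is at least $\theta/2$. The unconditional probability is at most $2^\ell(m/s)^K$. So $\Pr[M_i=\sigma]$ itself obeys the bound in \eqref{eq:small}.

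Summing \eqref{eq:small} over all positions and states, the probability that some $|B_i|$ reaches $K$ is at most
\[
\exp\big(-(\beta'-\beta)kL+o(kL)\big)=o(1).
\]

\textbf{Applying the inequality.}
Generate the keys by Poisson processes of rate $\nu=e^\eps m/s$. The successive arrivals are independent uniform keys, and with high probability there are at least $m$ of them by time $1$. Run the construction above on the first $m$ arrivals. If the buffer would ever exceed $K$ keys, empty it permanently.

This is a $K$-buffer, and it ends with a member of $\mathcal F$ with probability at least $2\theta$. Since $\ln\nu=-L+2\eps+o(1)$, Theorem~\ref{thm:buffer} gives, for fixed $q$ and $\alpha$,
\[
\frac{\ln|\mathcal F|}{k}\ge L+c_\alpha(\beta')-2\eps-\frac{2\beta'^2}{q\alpha(\beta'-1)}-o(1).
\]
Now let $\eps\to0$, $q\to\infty$, $\alpha\to0$, and $\beta'\to\beta$, in that order.
\end{proof}

If $s/n^2\to\infty$, we can take $m=n$ in this proof, and with high probability no key repeats. In that range, Theorem~\ref{thm:lower} also holds for sketches that are promised exactly $n$ items and no repeats.

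\section{Uniform Samples}\label{sec:uniform}

The sketch of Theorem~\ref{thm:upper} selects a uniform sample when the distinct items first appear in random order. For a fixed order, it favors early items. One might therefore suspect that uniformity alone forces the extra nat of \kmv. For reservoir sampling \cite{vitter} from a stream of known length, it does not.

\begin{thm}\label{thm:uniform}
For streams of exactly $n$ items with no repeats, there is a $(1-o(1))$-correct one-pass sketch with memory at most $k[L+0.972]$ for large $k$. For every arrival order, the set of items it selects is within total variation distance $o(1)$ of a uniformly random $k$-subset.
\end{thm}

(The proof is in the Appendix.) We have not optimized the constant. When $s/n^2\to\infty$, the best constant is at least $\gamma$, by the remark after Theorem~\ref{thm:lower}.

\section{Discussion}\label{sec:discussion}

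The $+1$ in the entropy of \kmv{} has two parts. Of this nat, $\gamma$ is the cost of reading the data once with no spare memory (Theorems~\ref{thm:upper}, \ref{thm:two}, and~\ref{thm:lower}). The remaining $1-\gamma$, about $0.61$ bits per key, is the cost of mergeability (Theorem~\ref{thm:merge}). For systems that merge their sketches, this extends the limit in \cite{dbs}: no other choice of $k$ keys does better than the least $k$.

We leave three constants undetermined. The first is the optimum for uniform samples in a fixed arrival order, with or without repeats. The second is the optimum when $n$ is unknown and the sketch must be small after every prefix of the stream. The third is the optimum for summaries whose state may depend on the order of the merges. It would also be useful to approach $c(\beta)$ with small, explicit lists of windows.

\appendices
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
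Suppose that a random list entry serves each fixed $K$-subset with probability at least $\pi$. Then $\lceil k^2/\pi\rceil$ independent entries serve all of them, except with probability at most $s^Ke^{-k^2}<1$. So a list of length $e^{o(k)}/\pi$ exists.

For (a), a uniform $k'$-subset gives $\pi=\binom{K}{k'}/\binom{N}{k'}$.

For (b), let $d=\lfloor\eta K\rfloor$. A uniform $N'$-subset omits exactly $d$ elements of a given $K$-subset with probability at least
\[
\binom Kd\Big(\frac{N'-K}{N}\Big)^{K-d}\Big(\frac{N-N'-K}{N}\Big)^{d}.
\]
Since $K=o(N)$, this is $e^{-KD(\eta\|a)-o(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\eps\in(0,1/2)$. Choose $r=\lceil k/\eps^2\rceil$ disjoint cells in $U$, each with $\lfloor\eps s/n\rfloor$ keys. In the first pass, record which cells are occupied. This takes $O(k)=o(kL)$ nats.

The first $n$ distinct keys occupy a given cell with probability at least $1-e^{-\eps}-o(1)$, and $1-e^{-\eps}>\eps(1-\eps)$. These events are pairwise negatively correlated. By Chebyshev's inequality, with high probability at least $K=\lceil(1-\eps)k/\eps\rceil$ cells are occupied.

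Apply Lemma~\ref{lem:cover}(a) to the set of cells to name $k$ occupied ones. The index takes at most
\[
k\ln\frac{r}{K-k}+o(k)\le k\ln\frac{1}{\eps(1-2\eps)}+o(k)
\]
nats. In the second pass, store one key from each named cell, using $k\ln(\eps s/n+1)$ nats. The total is $k[L-\ln(1-2\eps)+o(1)]$. Let $\eps$ tend to zero sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Split the stream into its first $\lfloor0.9n\rfloor$ items and the rest. Use the seed to draw $k_1$, distributed as the number of first-part items in a uniform $k$-subset. With high probability, $k_1=(0.9+o(1))k$.

Fix a small $\eps>0$. Let $W_1,W_2,W_3$ be consecutive intervals at the bottom of $U$. Their lengths are $ks/n$ times $\frac56$, $\frac16+\eps$, and $\frac14$, respectively, rounded down. The sketch counts the items it has read, at a cost of $\ln(n+1)=o(k)$ nats.

\textbf{First part.}
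Store all keys in $W_1\cup W_3$. With high probability, there are $(\frac34+o(1))k$ in $W_1$ and $K=(\frac9{40}+o(1))k$ in $W_3$. Abort as soon as a count is too large, or if at the end of this part a count or $k_1$ is outside its stated range. The memory so far is $(\frac{39}{40}+o(1))kL\le kL$.

Let $k'$ be $k_1$ minus the number of stored keys in $W_1$, so $k'=(\frac3{20}+o(1))k$. Replace the keys in $W_3$ by the first $k'$-subset of them on the list from Lemma~\ref{lem:cover}(a). Record $K$, $k'$, and the index.

\textbf{Second part.}
Add arriving keys that lie in $W_1\cup W_2$. Whenever the total number of keys exceeds $k$, delete the largest stored key in $W_2$. Abort if there is none, or if more than $(\frac1{60}+\eps)k$ keys of $W_2$ are stored.

With high probability, this part has $(\frac1{12}+o(1))k$ keys in $W_1$ and $(\frac1{60}+\frac{\eps}{10}+o(1))k$ keys in $W_2$. The first number is less than $k-k_1$, and the sum of the two is greater. So the sketch does not abort, and it keeps exactly the $k-k_1$ least keys of the second part. It does not record which part supplied a key in $W_1$.

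\textbf{Uniformity.}
Consider an ideal rule that selects $k_1$ keys from the first part as above, using the least $k_1$ instead if that part would abort. From the second part, it selects the least $k-k_1$ keys. Its choices depend only on $k_1$ and on the two sets of keys. Given these, the assignments of keys to items in the two parts are independent uniform bijections. So the ideal rule selects a uniformly random $k$-subset of the items. The sketch agrees with it with high probability.

\textbf{Memory.}
A set of $i$ keys from an interval of length $wks/n$ takes at most $iL+i\ln(ewk/i)$ nats. The second term increases with $i$ up to $i=wk$, where it attains its maximum $wk$. The sketch holds at most $k$ keys in total, so the terms $iL$ sum to at most $kL$.

Divided by $k$, and up to $O(\eps)+o(1)$, the remaining costs are at most
\begin{align*}
W_1&:\ \tfrac56<0.83334,\\
W_2&:\ \tfrac1{60}(1+\ln10)<0.05505,\\
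W_3&:\ \tfrac3{20}\big(1+\ln\tfrac53\big)-\tfrac9{40}\big(\ln3-\tfrac23\ln2\big)<0.08342.
\end{align*}
The subtracted term in the last line is the limit of $\frac1k\ln\binom{K}{k'}$, from Lemma~\ref{lem:cover}(a). The three bounds sum to less than $0.9719$, so a small enough $\eps$ gives the theorem.
\end{proof}

\end{document}
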